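# TRIMMED MEANS WITH DIMENSION-FREE BIAS AND GUARANTEED EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct affine equivariant, softly trimmed means in $\boldsymbol R^d$ whose covariance matrix is at most a dimension-free multiple of that of the sample mean, for every distribution with finite second moments. The multiple tends to one as the fraction of outliers to be tolerated tends to zero. For sample sizes at least proportional to $d$ and a fixed confidence level, the same estimators attain the minimax rate under contamination over a prescribed class of distributions, defined by a moment, subexponential or subgaussian bound and a small ball condition. A smoothed version is asymptotically normal, and can be bootstrapped, at every distribution with finite second moments.

*Key words and phrases*: Randomly trimmed means, affine equivariance, maximum bias, relative efficiency, Bayesian bootstrap.

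## 1. Introduction

A rule for discarding outliers should leave a small error when some of the data are wrong, and should add little variance when none are. Chen and Giné (2004) proved the central limit theorem and the validity of the bootstrap for randomly trimmed means. They gave special attention to those of Hampel (1985), which combine breakdown point $1/2$ with an efficiency that approaches one as the tuning constant grows. Both properties are weaker than one would like. A breakdown point only says that the error is finite. The efficiency statement concerns one smooth symmetric distribution at a time: the asymptotic variance involves the reciprocal of the density at the median, so the worst efficiency is zero for each value of the tuning constant. We ask here whether a trimmed mean can have an error of the smallest possible order under contamination and also be nearly as efficient as the sample mean at *all* distributions, in every direction and in every dimension.

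On the line the classical $\alpha$-trimmed mean comes close. Its efficiency is never below $(1-2\alpha)^2$ (Bickel and Lehmann (1975)). As in that paper, efficiency refers here to the spread of an estimator about its own center, which for an asymmetric law need not be the expectation. In several dimensions, Zuo (2006) studies affine equivariant trimmed means with high breakdown point and computes their efficiency at particular models. Error rates under contamination with dimension-free constants are known for Tukey's median (Chen, Gao and Ren (2018)), for filtering methods (Diakonikolas *et al.* (2019)), for a multivariate trimmed mean (Lugosi and Mendelson (2021)) and for a Stahel–Donoho median of means (Depersin and Lecué (2023)). Dalalyan and Minasyan (2022) combine a nearly minimax rate with asymptotic efficiency at the normal model, and Lugosi and Mendelson (2024) obtain direction-dependent error bounds under a moment equivalence condition. None of these results bounds the covariance of the estimator by that of the sample mean at all distributions. Chen and Cherapanamjeri (2023) show that, for affine equivariant estimators, dimension-free error bounds require more of the uncontaminated law than a finite covariance.

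We show that the two requirements are compatible. For instance, fix $\alpha\in(0,1/2)$ and $\delta\in(0,1)$, and let $n\ge C(\alpha,\delta)d$. There is an affine equivariant weighted mean $\theta_n$ such that, for i.i.d. data from any law with finite second moments,

$$\operatorname{Cov}(\theta_n)\preceq\Big(1+\frac{C\alpha\log(1/\alpha)}{(1-2\alpha)^2}\Big)\operatorname{Cov}(\bar X_n),\tag{1.1}$$

where $C$ is an absolute constant. If the law is log-concave, with mean $\mu$ and nonsingular covariance $\Sigma$, then with probability at least $1-\delta$, however a fraction $\varepsilon\le\alpha$ of the data is replaced,

$$|\Sigma^{-1/2}(\theta_n-\mu)|\le C(\alpha,\delta)\Big(\sqrt{d/n}+\varepsilon\log(1/\varepsilon)\Big).\tag{1.2}$$

For subgaussian laws, and for laws with bounded standardized $p$-th moments, the last term becomes $\varepsilon\sqrt{\log(1/\varepsilon)}$ and $\varepsilon^{1-1/p}$ respectively, under a small ball condition. These are the minimax rates for such classes. The factor in (1.1) cannot be less than $(1-2\alpha)^{-2}$, so the excess variance is optimal up to a factor of order $\log(1/\alpha)$. A second version, with factor $C(1-2\alpha)^{-2}$, also has breakdown point above $\alpha$ at every sample in general position.

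The construction imposes a Hampel-type rule on all projections of the data, an idea due to Stahel (1981) and Donoho (1982). The rule limits the joint contribution of each small group of points, as in the resilience condition of Steinhardt, Charikar and Valiant (2018). We express it through a penalty that is convex up to a quadratic term, so that its proximal map (Moreau (1965)) is Lipschitz. We then average this map, in the manner of bagging (Breiman (1996)), over the exponential weights of Rubin's (1981) Bayesian bootstrap. This turns the Lipschitz constant into a variance bound. Stable outlier weights have also been used, for privacy, by Brown, Hopkins and Smith (2023).

The estimators must be tuned to the class of uncontaminated laws and to $\delta$. The constants are large, and we do not give a polynomial time algorithm. At the exactly normal model the minimax contamination term is $\varepsilon$, which we miss by the factor $\sqrt{\log(1/\varepsilon)}$.

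The estimators are defined in Section 2. Their robustness is established in Section 3 and their efficiency in Section 4. Section 5 deals with limit distributions and the bootstrap.

## 2. Definitions

For $a,b\in\boldsymbol R^n$ write $\langle a,b\rangle=n^{-1}\sum a_ib_i$ and $\|a\|^2=\langle a,a\rangle$. Products, absolute values, positive parts and inequalities of such vectors are taken coordinatewise. The indicator vector of $S\subseteq\{1,\dots,n\}$ is $I_S$, and $\mathbf 1$ is the vector of ones. For a sample $x=(x_1,\dots,x_n)$ in $\boldsymbol R^d$ and a function $f$, we write $f(x)$ for the vector $(f(x_i))$. The letter $\ell$ denotes a real affine function on $\boldsymbol R^d$, and $C$ without a subscript denotes an absolute constant.

Fix $\alpha\in(0,1/2)$ and $\beta\in(0,1)$ such that

$$\Delta:=1-2\alpha-\beta\log(e/\beta)>0.$$

Every $\alpha<1/2$ is allowed if $\beta$ is small, and every $\beta<1$ is allowed if $\alpha$ is small. Fix also $\kappa\ge1$ and a nondecreasing function $\omega$ on $(0,1]$ with $t\le\omega(t)\le2$. Define the norm

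$$\|a\|_\omega=\max_{A\ne\emptyset}\frac{\langle|a|,I_A\rangle}{\omega(|A|/n)}.$$

The *regularity constant* $\kappa_x(S)$ is the least $c\ge0$ such that

$$\|\ell(x)I_S\|_\omega\le c\max_{i\in B}|\ell(x_i)|\quad\text{for all }\ell\text{ and all }B\subseteq S\text{ with }|B|\ge\beta n,\tag{2.1}$$

or $\infty$ if there is none. It is nondecreasing in $S$ and depends only on the $x_i$ with $i\in S$. We put $\kappa(x)=\kappa_x(\{1,\dots,n\})$. This constant compares the tails of each projection with its $\beta$-quantile.

There are two versions of the estimator. In the *fixed level* version we set $\lambda=3\alpha/2$ and $c_S=\kappa$. In the *adaptive* version we set $\lambda=3/4$ and $c_S=\kappa\vee\kappa_x(S)$. In both,

$$M=2+\log(1/\lambda),\quad m=1-e^{-M},\quad\gamma=\frac{m\Delta}{10},\quad a_0=m(1-\alpha)-3\gamma,\quad\Lambda=\frac{12\lambda M}{\gamma^2}.$$

The weight vectors that are acceptable in view of the points in $S$ form the set

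$$K_S=\Big\{z\in\boldsymbol R^n_+:\ \|z\ell(x)\|_\omega\le3Mc_S\max_{i\in S}|\ell(x_i)|\ \text{ for all }\ell\Big\}.$$

Here $\max\emptyset=0$, and $K_S=\boldsymbol R_+^n$ if $c_S=\infty$. For $z,q\in\boldsymbol R^n_+$ let

$$t_S(z)=\min\{t\ge0:(z-t\mathbf 1)_+\in K_S\},$$

$$\Phi(z,q)=\max_S\Big[t_S(z)-\frac{3M}{\gamma^2}\big(a_0-\langle q,I_S\rangle\big)_+^2\Big]_+.$$

Thus $z$ is penalized for lying outside $K_S$, but only if $S$ has large mass under a second weight vector $q$. Given $\xi\in[0,M]^n$, let $(z(\xi),q(\xi))$ minimize

$$\frac12\|z-\xi\|^2+\frac\Lambda2\|q-\xi\|^2+\lambda\Phi(z,q),\qquad z,q\in\boldsymbol R^n_+.\tag{2.2}$$

LEMMA 2.1. *The minimizer $(z,q)=(z(\xi),q(\xi))$ exists and is unique, and has the following properties.*

a) *$z\le\xi$, $q\le\xi$ and $\|q-\xi\|\le\gamma$.*

b) *The removed weight $\pi=\xi-z$ satisfies*

$$\lambda\Phi(h,q)\ge\lambda\Phi(z,q)+\langle\pi,h-z\rangle\quad\text{for all }h\ge0.\tag{2.3}$$

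*Moreover $\langle\pi,\mathbf 1\rangle\le\lambda$, with equality if $\Phi(z,q)>0$.*

c) *$\|z(\xi)-z(\xi')\|^2\le(1+\Lambda)\|\xi-\xi'\|^2$ for all $\xi,\xi'\in[0,M]^n$.*

d) *If $\xi_i=0$, then $z(\xi)$ does not depend on $x_i$.*

PROOF. The set $K_S$ is closed and convex, contains $0$, and contains with any $z$ all nonnegative vectors below $z$. Hence $t_S$ is convex and nondecreasing, and for $s\ge0$,

$$t_S(z)\le\max_iz_i,\qquad t_S(z+s\mathbf 1)\le t_S(z)+s,\qquad t_S((z-s\mathbf 1)_+)=(t_S(z)-s)_+.\tag{2.4}$$

So $\Phi$ is continuous and nondecreasing in both arguments. Since $\|I_S\|\le1$, the function $\|q\|^2-(a_0-\langle q,I_S\rangle)_+^2$ is convex. Therefore

$$\Gamma(z,q):=\lambda\Phi(z,q)+\frac\Lambda4\|q\|^2$$

is a maximum of convex functions. The objective (2.2) is $\Gamma$ plus a strictly convex quadratic, which gives existence and uniqueness.

Replacing $(z,q)$ by $(z\wedge\xi,q\wedge\xi)$ does not increase (2.2), so $z,q\le\xi$. Comparison with $(z,\xi)$ gives $\Lambda\|q-\xi\|^2/2\le\lambda M$. This proves a).

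Inequality (2.3) is the optimality condition for $z$, as $\Phi(\cdot,q)$ is convex. With $h=z+\mathbf 1$ it gives $\langle\pi,\mathbf 1\rangle\le\lambda$. If $s=\Phi(z,q)>0$, take $h=(z-s\mathbf 1)_+$. Then $\Phi(h,q)=0$ by (2.4), and (2.3) gives $0\ge\lambda s-s\langle\pi,\mathbf 1\rangle$. This proves b).

At the minimum, $(\xi-z,\Lambda\xi-\Lambda q/2)$ is a subgradient of $\Gamma$ on the orthant. Let $\dot\xi,\dot z,\dot q$ be the differences between two inputs and between the corresponding minimizers. By monotonicity of subgradients,

$$\|\dot z\|^2+\frac\Lambda2\|\dot q\|^2\le\langle\dot\xi,\dot z\rangle+\Lambda\langle\dot\xi,\dot q\rangle\le\frac{1+\Lambda}2\|\dot\xi\|^2+\frac12\|\dot z\|^2+\frac\Lambda2\|\dot q\|^2,$$

which is c).

If $\xi_i=0$, then by a) we may minimize over $z_i=q_i=0$. For such $q$, removing $i$ from $S$ leaves $\langle q,I_S\rangle$ unchanged and can only shrink $K_S$. So the maximum defining $\Phi$ may be restricted to sets not containing $i$. For these sets $t_S(z)$ does not involve $x_i$, and d) follows. □

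Let $E_1,\dots,E_n$ be independent standard exponential variables, independent of the data, and put $\xi_i=E_i\wedge M$, so that $E\xi_i=m$. Write $E_\xi$ for expectation over these variables only. With $\tau=\lambda/n^2$ and $n\ge6$, the *weights* and the *trimmed mean* are

$$\bar w=E_\xi z(\xi),\qquad w_i=(\bar w_i-\tau)_+\wedge(m-2\tau),\qquad\theta_n(x)=\frac{\sum w_ix_i}{\sum w_i}.$$

By Lemma 2.1,

$$0\le\bar w_i-w_i\le2\tau,\qquad\langle w,\mathbf 1\rangle\ge m-\lambda-2\tau\ge m_0:=1-\tfrac65\lambda\ge\tfrac1{10}.\tag{2.5}$$

The weights depend on $x$ only through the linear space of vectors $\ell(x)$, and they are permuted along with the data. So $\theta_n$ is symmetric and affine equivariant. It is measurable because $\Phi$, and hence $z(\xi)$, is semialgebraic in all its arguments including $x$.

*Examples.*

1. *Hampel's rule.* For $\omega(t)=t$, $\|\cdot\|_\omega$ is the maximum norm. On the line, let $S$ be the half of the data closest to the median. Then $z\in K_S$ requires $z_i|x_i-\mathrm{med}|$ to be at most a multiple of the median absolute deviation, a soft form of Hampel's rule. In $\boldsymbol R^d$ this choice is too strict, since a typical normal observation lies about $\sqrt d$ standard deviations from the center in its own direction.

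2. *Tail classes.* Let $\Psi$ be convex and strictly increasing on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi(1)=1$. Put $\omega_0(t)=t\Psi^{-1}(1/t)$ and $\omega_0(0)=0$. This function is concave and nondecreasing, and $t\le\omega_0(t)\le1$. We will use $\omega=\omega_0+\eta$ with $0<\eta\le1$. For

$$\Psi(s)=s^p\ \ (p\ge2),\qquad\Psi(s)=\frac{e^s-1}{e-1},\qquad\Psi(s)=\frac{e^{s^2}-1}{e-1},\tag{2.6}$$

$\omega_0(t)$ is of order $t^{1-1/p}$, $t\log(e/t)$ and $t\sqrt{\log(e/t)}$ respectively.

## 3. Robustness

### 3.1 *Arbitrary samples*

In this subsection $y$ is a fixed sample, and $x$ agrees with $y$ on a set $G$ of $(1-\varepsilon)n$ indices, where $\varepsilon\le\alpha$. The weights are computed from $x$. The next lemma says that they control every projection and take little from the good points.

LEMMA 3.1. *There is $n_0=n_0(\alpha,\beta)\ge6$ such that the following holds for $n\ge n_0$. Assume $\kappa(y)\le\kappa$ or, for the adaptive version, only $\kappa(y)<\infty$. Then, for every $\ell$,*

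$$\|w\ell(x)\|_\omega\le\frac{3M^2}{\gamma}\,(\kappa\vee\kappa(y))\,\langle|\ell(y)|,\mathbf 1\rangle.\tag{3.1}$$

*If $\kappa(y)\le\kappa$ and $\varepsilon>0$, then $\langle m\mathbf 1-w,I_G\rangle\le\varepsilon$. If $\kappa(y)\le\kappa$ and $\varepsilon=0$, then all the $w_i$ are equal.*

PROOF. Put $b=\beta\log(e/\beta)$, so that $b\le1$. Let $\Omega$ be the event, depending on $\xi$, that

$$\langle\xi,\mathbf 1\rangle\le m+\gamma,\qquad\langle\xi,I_G\rangle\ge m(1-\alpha)-\gamma,$$

$$\langle\xi,I_{G^c}\rangle\le\frac{5\alpha}4,\qquad\max_{|B|\le\beta n}\langle\xi,I_B\rangle\le mb+\gamma.$$

With $s=M\wedge\log(1/\beta)$, the last maximum is at most $\beta s+\langle(\xi-s\mathbf 1)_+,\mathbf 1\rangle$. The expectation of this bound is $b-e^{-M}\le mb$ if $s<M$, and $\beta M\le m\beta(1+M)\le mb$ if $s=M$. Hoeffding's inequality now gives

$$\Pr(\Omega^c)\le4\exp\{-2n(\gamma\wedge(\alpha/4))^2/M^2\}.$$

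Choose $n_0$ so that this is at most $\tau/M$ for $n\ge n_0$. Then

$$w\le E_\xi[z(\xi)I_\Omega].\tag{3.2}$$

Fix $\xi\in\Omega$, and call $S$ *large* if $\langle q,I_S\rangle>a_0-\gamma$. The set $G$ is large, by Lemma 2.1 a). If $S$ and $S'$ are large, then, since $q\le\xi$,

$$\langle\xi,I_{S\cap S'}\rangle>2(a_0-\gamma)-m-\gamma=mb+\gamma,$$

so that $|S\cap S'|>\beta n$.

If $\kappa(y)\le\kappa$, let $H=G$. Otherwise the version is adaptive, and we let $H$ be a large set with the least value of $c_H$; this value is finite because $G$ is large. In both cases $\kappa_x(H)\le c_S$ for every large $S$.

Let $h=3MI_H$. For large $S$, (2.1) with $B=S\cap H$ shows that $h\in K_S$. For all other $S$, the term subtracted in the definition of $\Phi$ is at least $3M\ge t_S(h)$. Hence $\Phi(h,q)=0$, and (2.3) gives $\langle\pi,h-z\rangle\le0$. Since $h-z\ge2M$ on $H$, and $\pi z\le\xi^2/4\le M\xi/4$, we get

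$$\langle\pi,I_H\rangle\le\tfrac18\langle\xi,I_{H^c}\rangle,\qquad\langle\pi,\mathbf 1\rangle\le\tfrac98\langle\xi,I_{H^c}\rangle.\tag{3.3}$$

In the first case the last quantity is at most $45\alpha/32<\lambda$. In the second,

$$\langle\xi,I_{H^c}\rangle\le m+2\gamma-a_0=m(\alpha+\Delta/2)\le1/2,$$

so it is at most $9/16<\lambda$. By Lemma 2.1 b), $\Phi(z,q)=0$. That is, $z\in K_S$ whenever $\langle q,I_S\rangle\ge a_0$.

Given $\ell$, let $\sigma=\langle|\ell(y)|,\mathbf 1\rangle$ and $S=\{i\in G:|\ell(y_i)|\le M\sigma/\gamma\}$. By Markov's inequality $|G\setminus S|\le\gamma n/M$, and therefore

$$\langle q,I_S\rangle\ge\langle\xi,I_G\rangle-2\gamma\ge a_0.$$

Also $c_S\le\kappa\vee\kappa(y)$. So (3.1) holds with $z(\xi)$ in place of $w$ for every $\xi\in\Omega$, and by (3.2) it holds for $w$.

Finally let $\kappa(y)\le\kappa$. Taking expectations in (3.3) and using (2.5),

$$\langle m\mathbf 1-w,I_G\rangle\le\varepsilon/8+3\tau,$$

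which is at most $\varepsilon$ if $\varepsilon\ge1/n$. If $\varepsilon=0$, then $\pi=0$ on $\Omega$. So $\bar w_i\ge m-\tau$ and $w_i=m-2\tau$ for all $i$. □

For $u\in\boldsymbol R^d$ let $\sigma_y(u)=n^{-1}\sum|u\cdot(y_i-\bar y)|$.

THEOREM 3.1. *Let $n\ge n_0$.*

a) *For either version, if $\kappa(y)\le\kappa$, then $\theta_n(y)=\bar y$ and, for $0<\varepsilon\le\alpha$ and all $u$,*

$$|u\cdot(\theta_n(x)-\bar y)|\le\frac{CM^2\kappa}{\Delta}\,\omega(\varepsilon)\,\sigma_y(u).$$

b) *For the adaptive version, if $\kappa(y)<\infty$, then for $\varepsilon\le\alpha$ and all $u$,*

$$|u\cdot(\theta_n(x)-\bar y)|\le\frac{C(\kappa\vee\kappa(y))}{\Delta}\,\sigma_y(u).$$

*In particular, if $\beta n>d$, its finite sample breakdown point exceeds $\alpha$ at every sample in general position.*

PROOF. Let $\ell(\cdot)=u\cdot(\cdot-\bar y)$, so that $u\cdot(\theta_n(x)-\bar y)=\langle w,\ell(x)\rangle/\langle w,\mathbf 1\rangle$. The inequality in b) follows from (2.5) and (3.1). If $y$ is in general position and $|B|>d$, then $\max_{i\in B}|\ell(y_i)|$ is a norm on affine functions. So $\kappa(y)<\infty$ when $\beta n>d$.

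For a), since $\langle\ell(y),\mathbf 1\rangle=0$,

$$\langle w,\ell(x)\rangle=\langle w\ell(x),I_{G^c}\rangle-m\langle\ell(y),I_{G^c}\rangle-\langle(m\mathbf 1-w)I_G,\ell(y)\rangle.$$

The first term is at most $\omega(\varepsilon)\|w\ell(x)\|_\omega$ in absolute value. The other two are each at most $\omega(\varepsilon)\|\ell(y)\|_\omega$. For the third, this holds because the coordinates of $(m\mathbf 1-w)I_G$ lie in $[0,1]$ and add up to at most the integer $\varepsilon n$.

At least $\beta n$ of the $|\ell(y_i)|$ are at most $\sigma_y(u)/(1-\beta)$, and $1-\beta\ge\Delta$. Hence $\|\ell(y)\|_\omega\le\kappa\sigma_y(u)/\Delta$. Now apply Lemma 3.1 and (2.5). □

### 3.2 *Random samples*

Fix $\Psi$ as in Example 2, and constants $\kappa_0\ge1$, $r>0$ and $\beta_0\in(0,\beta)$. Let $\mathcal P$ be the class of laws on $\boldsymbol R^d$, with mean $\mu$ and nonsingular covariance $\Sigma$, such that every projection $W=u\cdot(X-\mu)$ of variance one satisfies:

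(D.1) $E\Psi(|W|/\kappa_0)\le1$.

(D.2) $\Pr\{|W-t|\le r\}\le\beta_0$ for all real $t$.

Write $|v|_\Sigma=|\Sigma^{-1/2}v|$. Constants $C_1,C_2,\dots$ depend only on $\alpha,\beta,\beta_0,\kappa_0$ and $r$.

Projections of log-concave laws with variance one have uniformly exponential tails and densities bounded by one (Lovász and Vempala (2007)). They therefore satisfy (D.1) for the second function in (2.6) with an absolute $\kappa_0$, and (D.2) for any $\beta_0$ with $r=\beta_0/2$. For these laws one can take any $\alpha<1/2$ and arrange that $\Delta\ge(1-2\alpha)/2$. If (D.1) holds with $\Psi(s)=s^p$, $p>2$, then (D.2) holds for $r=1/2$ and some $\beta_0<1$, by the Paley–Zygmund inequality. In that case (D.2) is no further restriction when $\alpha$ is small.

LEMMA 3.2. *Let $\omega=\omega_0+\eta$ with $0<\eta\le1$, and let $\kappa=1+(3\kappa_0+2/\beta)/r$. Let $Y=(Y_1,\dots,Y_n)$ be i.i.d. with law in $\mathcal P$. Then, with probability at least $1-C_1\eta^{-1}\sqrt{d/n}$,*

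$$\kappa(Y)\le\kappa,\qquad|\bar Y-\mu|_\Sigma\le\eta,\qquad\sup_{u^T\Sigma u=1}\frac1n\sum_i|u\cdot(Y_i-\mu)|\le2.$$

PROOF. We may assume $\mu=0$ and $\Sigma=I$. Let $P$ be the law of $Y_1$ and $P_n$ the empirical measure. For a $1$-Lipschitz function $\varphi$ with $\varphi(0)=0$, symmetrization and the contraction principle (Boucheron, Lugosi and Massart (2013), Chapter 11) give

$$E\sup_{|u|=1}|(P_n-P)\varphi(u\cdot{})|\le4\sqrt{d/n}.\tag{3.4}$$

With $\varphi(s)=s$ and $\varphi(s)=|s|$, Markov's inequality gives the last two assertions.

Next let

$$\varphi_0(s)=\sup_{0<t\le1}\frac{(|s|/\kappa_0-\Psi^{-1}(1/t))_+}{\omega(t)}.$$

This function is $\eta^{-1}$-Lipschitz. By convexity, $\Psi(v)\ge v/\omega_0(t)$ for $v\ge\Psi^{-1}(1/t)$, so $\varphi_0(s)\le\Psi(|s|/\kappa_0)$. By (D.1) and (3.4), with the required probability $P_n\varphi_0(u\cdot{})\le2$ for all unit vectors $u$. Then, for $|A|=tn$,

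$$\kappa_0^{-1}\langle|u\cdot Y|,I_A\rangle\le\omega_0(t)+2\omega(t),$$

that is, $\|u\cdot Y\|_\omega\le3\kappa_0$.

Slabs form a Vapnik–Chervonenkis class of dimension at most $Cd$, so the expected supremum of $|P_n-P|$ over slabs is at most $C\sqrt{d/n}$ (same reference, Chapter 13). By (D.2), again with the required probability, every slab $\{|u\cdot y-t|\le r\}$ with $|u|=1$ contains fewer than $\beta n$ sample points.

On these events let $\ell(y)=u\cdot y-t$ with $|u|=1$, let $|B|\ge\beta n$, and put $R=\max_{i\in B}|\ell(Y_i)|$. Then $R>r$ and $|t|\le R+2/\beta$. Since $\|\mathbf 1\|_\omega\le1$,

$$\|\ell(Y)\|_\omega\le3\kappa_0+R+2/\beta\le\kappa R.$$

For constant $\ell$ the same inequality is immediate. □

THEOREM 3.2. *Let $0<\delta<1$ and $\eta=C_1\delta^{-1}\sqrt{d/n}$, and assume $\eta\le1$ and $n\ge n_0$. Define $\theta_n$, in either version, with $\omega$ and $\kappa$ as in Lemma* 3.2. *Let $Y$ be an i.i.d. sample from a law in $\mathcal P$. Then, with probability at least $1-\delta$, we have $\theta_n(Y)=\bar Y$ and*

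$$|\theta_n(x)-\mu|_\Sigma\le C_2\Big(\delta^{-1}\sqrt{d/n}+\omega_0(\varepsilon)\Big)$$

*simultaneously for all $\varepsilon\le\alpha$ and all samples $x$ that differ from $Y$ in at most $\varepsilon n$ places.*

PROOF. On the event of Lemma 3.2, $\sigma_Y(u)\le3$ whenever $u^T\Sigma u=1$. Apply Theorem 3.1 a). □

*Remark.* For fixed $\delta\le1/4$ and the functions (2.6), this rate is minimax over $\mathcal P$, provided $\kappa_0$ is large and $r$ is small in terms of $\Psi$ and $\beta_0$. The term $\sqrt{d/n}$ is needed already for uncontaminated normal data. For the other term we recall the standard two point argument. Let $Z$ be standard normal in $\boldsymbol R^d$, let $u$ be a unit vector, and let $\zeta$ be an independent Bernoulli variable with parameter $\varepsilon/10$. The laws of $Z$ and $Z+\zeta\Psi^{-1}(10/\varepsilon)u$ both belong to $\mathcal P$ and have covariances between $I$ and $CI$. Their means differ by $\omega_0(\varepsilon/10)\ge\omega_0(\varepsilon)/10$. With probability at least $0.9$, the coupled samples differ in at most $\varepsilon n$ places. So no estimator can be within a small multiple of $\omega_0(\varepsilon)$ of the right mean with probability $3/4$ in both cases.

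## 4. Efficiency

We now drop (D.1) and (D.2). In this section $X=(X_1,\dots,X_n)$ is an i.i.d. sample from an arbitrary law $P$ on $\boldsymbol R^d$, and $n\ge6$. No relation between $n$ and $d$ is needed. Put $L=\sqrt{1+\Lambda}+2\lambda$.

LEMMA 4.1. *For every $f\in L_2(P)$, $\operatorname{Var}\langle w,f(X)\rangle\le L^2Pf^2/n$.*

PROOF. For fixed data and $s\in\boldsymbol R^n_+$, let $g(s)=\langle z(s\wedge M),f(X)\rangle$. By Lemma 2.1 c), $g$ is Lipschitz, and its Euclidean gradient satisfies

$$|\nabla g|^2\le(1+\Lambda)\|f(X)\|^2/n\quad\text{a.e.}$$

Let $U=\langle\bar w,f(X)\rangle=E_\xi g(E_1,\dots,E_n)$, and let $U_i$ be the same expectation with $E_i$ replaced by $0$. By Lemma 2.1 a) and d), $U_i$ does not depend on $X_i$.

For a Lipschitz function $\varphi$, integration by parts gives $E\varphi(E_i)-\varphi(0)=E\varphi'(E_i)$. Hence $U-U_i=E_\xi\partial_ig$, and

$$\sum_i(U-U_i)^2=|E_\xi\nabla g|^2\le(1+\Lambda)\|f(X)\|^2/n.$$

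The Efron–Stein inequality, in the form $\operatorname{Var}U\le\sum_iE(U-U_i)^2$ (Boucheron, Lugosi and Massart (2013), Theorem 3.1), now gives $\operatorname{Var}U\le(1+\Lambda)Pf^2/n$. By (2.5), the difference $\langle\bar w-w,f(X)\rangle$ has $L_2$ norm at most $2\tau(Pf^2)^{1/2}\le2\lambda(Pf^2/n)^{1/2}$. □

THEOREM 4.1. *For every $P$ and every $f\in L_2(P)$,*

$$\operatorname{Var}\Big(\frac{\sum w_if(X_i)}{\sum w_i}\Big)\le\frac{L^2}{m_0^3}\,\frac{\operatorname{Var}_P(f)}n.$$

*In particular, if $P$ has finite second moments, then $\operatorname{Cov}(\theta_n)\preceq K^2\operatorname{Cov}(\bar X_n)$, where*

$$K^2=1+\frac{C\alpha\log(1/\alpha)}{\Delta^2}\ \ \text{(fixed level version)},\qquad K^2=\frac C{\Delta^2}\ \ \text{(adaptive version)}.\tag{4.1}$$

*These constants do not depend on $n$, $d$, $\kappa$ or $\omega$.*

PROOF. We may assume $Pf=0$. Let $\sigma^2=Pf^2$ and $t=E[w_1f(X_1)]/Ew_1$. Since $0\le w_1\le1$, we have $\operatorname{Var}w_1\le Ew_1(1-Ew_1)$. Also $Ew_1\ge m_0$, by symmetry and (2.5). The Cauchy–Schwarz inequality then gives

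$$P(f-t)^2=\sigma^2+t^2\le\sigma^2/Ew_1\le\sigma^2/m_0.\tag{4.2}$$

The weighted mean minus $t$ equals $\langle w,(f-t)(X)\rangle/\langle w,\mathbf 1\rangle$. The numerator has expectation zero and the denominator is at least $m_0$. So Lemma 4.1 and (4.2) give the first assertion.

For the second, take $f$ linear and note that $L^2m_0^{-3}\le1+C\lambda M/\Delta^2$. □

Theorems 3.2 and 4.1 give (1.1) and (1.2). The next proposition shows that some loss of efficiency is unavoidable, even if robustness is required only at normal laws with known covariance. Its hypothesis is satisfied by the estimators of Theorem 3.2 when $\mathcal P$ contains the normal laws.

PROPOSITION 4.1. *Fix $d$, and let $T_n$ be any estimators with $\operatorname{Cov}(T_n)\preceq K^2\operatorname{Cov}(\bar X_n)$ for all large $n$ and all laws with finite second moments. Suppose there is $D<\infty$ such that $\liminf_n\Pr\{|T_n-\mu|\le D\}>0$ under sampling from $(1-\varepsilon)N(\mu,I)+\varepsilon Q$, for all $\mu$, all laws $Q$ and all $\varepsilon<\alpha$. Then*

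$$K^2\ge\frac1{(1-2\alpha)^2}=1+\frac{4\alpha(1-\alpha)}{(1-2\alpha)^2}.$$

PROOF. Fix $0<\varepsilon<\alpha$, a unit vector $u$ and $R>0$. Let $g_n(p)$ be the expectation of $u\cdot T_n$ under $(1-p)N(0,I)+pN(Ru,I)$. The Fisher information for $p$ in one observation is at most $1/(p(1-p))$, and $\operatorname{Var}(u\cdot X_1)=1+R^2p(1-p)$. By the Cramér–Rao inequality,

$$|g_n'(p)|\le K\Big(R^2+\frac1{\varepsilon(1-\varepsilon)}\Big)^{1/2},\qquad\varepsilon\le p\le1-\varepsilon.$$

Since the variance of $u\cdot T_n$ tends to zero, the hypothesis implies $g_n(\varepsilon)\le D+o(1)$ and $g_n(1-\varepsilon)\ge R-D-o(1)$. Integrate the bound on $g_n'$, and let first $n$ and then $R$ tend to infinity. This gives $K(1-2\varepsilon)\ge1$. Now let $\varepsilon\uparrow\alpha$. □

## 5. Limit distributions and bootstrap

The definition of $\theta_n$ changes with $n$. To obtain a location parameter with a plug-in estimator, we fix the sample size used for the weights and average.

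Fix $d$, the class $\mathcal P$, and $0<\eta\le\alpha/50$. Take $\omega$ and $\kappa$ as in Lemma 3.2. Choose $k\ge n_0$ so large that

$$C_1\eta^{-1}\sqrt{d/k}\le\frac\eta2,\qquad\sup_{0\le\varepsilon\le1}\Pr\{1+\mathrm{Bin}(k-1,\varepsilon)>(\varepsilon+\eta)k\}\le\frac\eta2.$$

In this section $w_1,\dots,w_k$ are the weights, in either version, for samples of size $k$. For a law $P$ and a point $x\in\boldsymbol R^d$ put

$$v_P(x)=Ew_1(x,X_2,\dots,X_k),$$

where $X_2,\dots,X_k$ are i.i.d. with law $P$. Let $\chi$ be a $C^2$ function with $\chi=0$ on $[0,\eta]$, $\chi'=1$ on $[2\eta,1]$ and $0\le\chi'\le1$. Then

$$t-2\eta\le\chi(t)\le(t-\eta)_+,\qquad|\chi(t)-t\chi'(t)|\le2\eta.\tag{5.1}$$

Define

$$R_f(P)=\int f\,\chi(v_P)\,dP,\qquad\theta(P)=\frac1{R_1(P)}\int x\,\chi(v_P(x))\,dP(x),$$

whenever the integrals exist. By (2.5), $R_1(P)\ge m_0-2\eta\ge1/20$. The functional $\theta$ is affine equivariant. It keeps the dimension-free bias bound, up to the arbitrarily small $\eta$.

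THEOREM 5.1. *Let $P_0\in\mathcal P$ have mean $\mu$ and covariance $\Sigma$. If $P$ is within total variation distance $\varepsilon\le\alpha-\eta$ of $P_0$, then $\theta(P)$ exists and*

$$|\theta(P)-\mu|_\Sigma\le C_3\,\omega_0(\varepsilon+\eta).$$

PROOF. Assume $\mu=0$ and $\Sigma=I$, and let $\ell(x)=u\cdot x$ with $|u|=1$. For a sample $X$ of size $k$ from $P$, consider the permutation invariant event

$$D=\{\|w\ell(X)\|_\omega\le C_4,\ \ \langle m\mathbf 1-w,\mathbf 1\rangle\le2(\varepsilon+\eta)\},\qquad C_4=6M^2\kappa/\gamma.$$

Couple $X_2,\dots,X_k$ with observations from $P_0$, each pair differing with probability at most $\varepsilon$, and count the first observation as contaminated. Lemmas 3.1 and 3.2 show that $\Pr(D\mid X_1=x)\ge1-\eta$ for every $x$. By (5.1),

$$\chi(v_P(x))\le E[w_1I_D\mid X_1=x],\qquad m-R_1(P)\le2\varepsilon+5\eta.$$

Write $P\wedge P_0=(1-g)P$, where $0\le g\le1$ and $Pg\le\varepsilon$. Given $X$, form a random set $A$ by including each $i$ with probability $g(X_i)$. By symmetry and the concavity of $\omega_0$,

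$$\int g\,\chi(v_P)|\ell|\,dP\le E[I_D\langle w|\ell(X)|,I_A\rangle]\le C_4(\omega_0(\varepsilon)+\eta).$$

The measure $\rho=mP_0-\chi(v_P)(1-g)P$ satisfies $0\le\rho\le P_0$ and has mass at most $5(\varepsilon+\eta)$. By (D.1) and Jensen's inequality,

$$\int|\ell|\,d\rho\le\kappa_0\,\omega_0(\rho(\boldsymbol R^d))\le5\kappa_0\,\omega_0(\varepsilon+\eta).$$

Since $P_0\ell=0$, we have $R_\ell(P)=\int g\chi(v_P)\ell\,dP-\int\ell\,d\rho$, and the theorem follows. □

Now let $X_1,X_2,\dots$ be i.i.d. with an arbitrary law $P$. Let $P_n$ be the empirical measure, and $P_n^b$ the empirical measure of Efron's bootstrap sample of size $n$. The symbols $O_P$ and $o_P$ refer to the joint law of the sample and the resample.

LEMMA 5.1. *For $f\in L_2(P)$ there is a function $h_f$, linear in $f$, with $\operatorname{Var}_P(h_f)\le(L+2\eta)^2Pf^2$, such that for both $Q=P_n$ and $Q=P_n^b$,*

$$R_f(Q)-R_f(P)=(Q-P)h_f+O_P(1/n).$$

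PROOF. Write $v=v_P$ and define the symmetric kernel

$$H(x_1,\dots,x_k)=\frac1k\sum_{i=1}^kf(x_i)\big[\chi(v(x_i))+\chi'(v(x_i))(w_i-v(x_i))\big].$$

Then $P^kH=R_f(P)$ and $|H|\le C\sum|f(x_i)|$. By Taylor's formula,

$$|R_f(Q)-Q^kH|\le\|\chi''\|_\infty\int|f|(v_Q-v)^2\,dQ.\tag{5.2}$$

In both cases $Q-P=n^{-1}\sum N_i(\delta_{X_i}-P)$. The $N_i$ are ones or multinomial counts, are independent of the data, and have moments of each order bounded in $n$. Expand $Q^k=(P+(Q-P))^k$. The second moment of a term of $Q^kH$ with $j$ factors $Q-P$ is $n^{-2j}$ times a sum over $2j$ indices. The summands are uniformly bounded, and vanish unless every index is repeated. So this moment is $O(n^{-j})$. Consequently

$$Q^kH-P^kH=(Q-P)h_f+O_P(1/n),\qquad h_f(x):=kEH(x,X_2,\dots,X_k).$$

The expectation of the integral in (5.2) is $E[N_1|f(X_1)|(v_Q(X_1)-v(X_1))^2]$. Apply the same expansion, conditionally on $X_1$, to the bounded kernel $w_1(X_1,\cdot)$. Now every index other than $1$ must be repeated, and the same count shows that this expectation is $O(1/n)$.

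Finally, $\operatorname{Var}h_f\le k\operatorname{Var}H$, by projecting $H$ onto sums of functions of one variable. Lemma 4.1 applied to $f\chi'(v)$, together with (5.1), gives $k\operatorname{Var}H\le(L+2\eta)^2Pf^2$. □

THEOREM 5.2. *Let $P$ be any law on $\boldsymbol R^d$ with finite second moments and covariance $\Sigma$. There is a matrix $V(P)\preceq K^2\Sigma$, with $K^2$ of the form* (4.1), *such that*

$$\sqrt n(\theta(P_n)-\theta(P))\to N(0,V(P))$$

*in distribution. The conditional law of $\sqrt n(\theta(P_n^b)-\theta(P_n))$ given the sample converges weakly, in probability, to the same limit.*

PROOF. For $u\in\boldsymbol R^d$ let $f(x)=u\cdot(x-\theta(P))$. Then $R_f(P)=0$ and $u\cdot(\theta(Q)-\theta(P))=R_f(Q)/R_1(Q)$. By Lemma 5.1,

$$u\cdot(\theta(P_n)-\theta(P))=\frac{(P_n-P)h_f}{R_1(P)}+o_P(n^{-1/2}),$$

$$u\cdot(\theta(P_n^b)-\theta(P_n))=\frac{(P_n^b-P_n)h_f}{R_1(P)}+o_P(n^{-1/2}).$$

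The function $h_f$ is linear in $u$. Both limits therefore follow from the central limit theorem for means and its bootstrap version (Bickel and Freedman (1981)).

As in (4.2), $P f^2\le u^T\Sigma u/R_1(P)$. Hence

$$V(P)\preceq\frac{(L+2\eta)^2}{(m_0-2\eta)^3}\,\Sigma.$$

Since $\eta\le\lambda/50$, this factor is at most $1+C\lambda M/\Delta^2$. □
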